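# What a Diagonal Selective State-Space Layer Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models with diagonal transitions are linear controlled differential equations that rely on depth for their expressive power. Known depth bounds concern worst-case inputs. We ask what one layer forgets about a typical input, taken to be a $d$-dimensional fractional Brownian motion with Hurst index $H>1/4$ and $d\ge2$. We show that three chained layers with a linear readout approximate every functional of the input in probability. If $dH\ge2$, the first layer forgets nothing and two layers suffice. If $d(2H+1)^2<16$, the first layer loses information at any width, and three layers are necessary. For Brownian motion the minimal depth is therefore three in dimensions two and three, and two in all higher dimensions. The lower bound comes from a phase transition of independent interest. Two arcs of a fractional Brownian path can be exchanged undetectably when $d(2H+1)^2<16$, and cannot when $d(2H+1)^2>16$. Unless $H=1/2$, this threshold differs from the one for double points.

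## 1 Introduction

Selective state-space models (SSMs) such as Mamba [Gu and Dao, 2023] update a hidden state through a linear recurrence whose coefficients depend on the input. They are efficient largely because the transition matrices are diagonal. Muca Cirone et al. [2024] cast these models as Linear Controlled Differential Equations (CDEs). They proved that one diagonal layer is weaker than a dense one, and that a chain of diagonal layers closes the gap as its length tends to infinity.

A layer can be weak in two ways. Its state may contain the relevant information in a form that a linear readout cannot use, or the information may be gone. A better readout repairs only the first defect. We study which defect occurs on random inputs. The answer depends on whether the input can be rewired at its self-intersections without becoming atypical.

**Contributions.** The input throughout is a fractional Brownian motion (fBm).

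1. We prove that two layers always retain the whole input, and that three are universal with a linear readout (Thm. 4.1).
2. We determine the minimal universal depth whenever $dH\ge2$ or $d(2H+1)^2<16$. This covers Brownian motion in every dimension $d\geq 2$, and every $H>1/4$ when $d=4$ or $d\ge8$. A narrow range of $H$ remains open in the other dimensions.
3. We find the sharp threshold $d(2H+1)^2=16$ for rearranging an fBm path undetectably (Thm. 4.3). This is the main mathematical result.
4. We show that the loss already affects the fourth level of the signature. For three-dimensional Brownian input, it disappears when an independent noise channel is appended (Cor. 4.2).

## 2 Diagonal Chains

### 2.1 Review of the model

We use the chain of Muca Cirone et al. [2024, Prop. 4.5 and App. C]. Given $X:[0,1]\to\mathbb R^d$ with $X_0=0$, set $Z^0\equiv0$ and

$$dZ^k_t=\sum_iA^{(k)}_iZ^k_t\,d\omega^{k,i}_t+B^{(k)}dX_t,\qquad \omega^k=(X,\,W_kZ^{k-1}),\qquad k=1,\dots,K.\tag{1}$$

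The matrices $A_i^{(k)}$ are real and diagonal, the initial states are deterministic, and the widths are arbitrary. The output is $CZ^K_1$ for a row vector $C$. Chains run in parallel form a chain.

Each coordinate of layer $k$ has the form

$$z\,e^{\alpha\cdot(\omega^k_t-\omega^k_0)}+\int_0^te^{\alpha\cdot(\omega^k_t-\omega^k_s)}\,b\cdot dX_s,\tag{2}$$

and every choice of $(z,\alpha,b)$ occurs. Differentiating in $\alpha$ produces polynomial integrands. Hence the terminal states of all first layers carry exactly the same information as the *current* of $X$, that is, the family of line integrals $\int_0^1\phi(X_s)\cdot dX_s$ over smooth $\phi$.

### 2.2 Known properties

**Depth.** Diagonal models of constant depth have limited state-tracking ability [Merrill et al., 2024; Shakerinava et al., 2026], which has motivated non-diagonal variants [Walker et al., 2025]. Heo et al. [2026] show that a fixed depth can exactly simulate only solvable systems, and that depth $k$ achieves local approximation of order $2^k$. These results concern all inputs at once. They do not give the minimal depth under an input distribution.

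**Recovering a path.** The full signature determines almost every Brownian path [Le Jan and Qian, 2013], and almost every fBm path with $H>1/4$ [Boedihardjo and Geng, 2015]. We show that two diagonal layers already do so. For simple curves, recovery from line integrals is a known idea [Boedihardjo et al., 2014, 2016], and our Lemma D.1 adapts it. Pemantle et al. [2001] observe that Brownian motion is determined by its range when $d\ge4$, whereas for $d=3$ one can reverse a loop without changing the occupation measure. A diagonal layer detects such a reversal, because the line integrals along the loop change sign.

**Rewiring.** Exchanging two arcs with common endpoints is classical for Markov chains [Diaconis and Freedman, 1980] and for strings [Ukkonen, 1992], where it is called a transposition. For Brownian motion, the Markov property makes it natural to expect that this move is undetectable. For $H\ne1/2$, the joint law of the past and future at a given time is *singular* with respect to the product of their laws [Picard, 2011; see also Norros and Saksman, 2009]. A cut at an ordinary time therefore leaves a mark. To our knowledge, neither the existence of undetectable cuts nor the threshold for them was known.

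## 3 Chains on Random Inputs

Let $X$ be an fBm in $\mathbb R^d$ with law $\mathbb P$, and let $H>1/4$. Fix $1/4<1/p<\beta<H$. Along a deterministic sequence of compactly supported mollifiers, the smoothed inputs converge almost surely, in the $p$-variation rough path metric, to a $\beta$-Hölder geometric rough path [Friz and Victoir, 2010, Ch. 15].

Let $\Omega_0$ be the Borel set of paths for which this holds. We interpret (1) on $\Omega_0$ as the limit along the smoothed inputs. For $H=1/2$ this is the Stratonovich solution. On $\Omega_0$, the lift over a time interval depends only on the increments over that interval, and not on its position in time. Our question is:

> *How many diagonal layers are needed to retain, and to use, everything about a typical input?*

**Definition 3.1.** Depth $K$ is *lossless* if there is a Borel set of probability one in which any two distinct paths receive different states $Z^K_1$ from some chain. Depth $K$ is *universal* if every real random variable $F(X)$ is a limit in probability of outputs $CZ^K_1$.

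**Definition 3.2.** Let $0<\tau_1<\tau_2<\tau_3<\tau_4<1$. Let $\sigma_\tau x$ be the path that agrees with $x$ outside $[\tau_1,\tau_4]$ and in between runs through the increments of $x$ over
$$[\tau_3,\tau_4],\qquad[\tau_2,\tau_3],\qquad[\tau_1,\tau_2],$$
in this order. If $x_{\tau_1}=x_{\tau_3}$ and $x_{\tau_2}=x_{\tau_4}$, we call $\sigma_\tau x$ a *transposition* of $x$.

The map $\sigma_\tau$ is linear, and the new path has cut times

$$\tau'=(\tau_1,\ \tau_1+\tau_4-\tau_3,\ \tau_1+\tau_4-\tau_2,\ \tau_4).\tag{3}$$

In a transposition each piece keeps its position in space and its orientation. So if both paths lie in $\Omega_0$, **every first layer gives them the same state at all times $t\ge\tau_4$.**

## 4 Expressivity on Fractional Brownian Inputs

### 4.1 Characterization of the depth

**Theorem 4.1.** *Let $d\ge2$ and $1/4<H<1$.*

*(a) Depth 2 is lossless and depth 3 is universal. Depth 1 is not universal.*

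*(b) If $dH\ge2$, then depth 1 is lossless and depth 2 is universal.*

*(c) If $d(2H+1)^2<16$, then depth 1 is not lossless and depth 2 is not universal. Moreover, the conditional law of $X$ given the terminal states of all first layers almost surely has no atoms.*

The table gives the resulting ranges, rounded. For $d\ge8$ the minimal universal depth is always two.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Minimal depth 3 if $H<$ | 0.914 | 0.655 | 1/2 | 0.394 | 0.316 | 0.256 |
| Minimal depth 2 if $H\ge$ | – | 0.667 | 1/2 | 0.400 | 0.333 | 0.286 |

The first layer always determines the signature up to level three, since $\mathrm{Sig}(X)^{ijk}_{0,1}=\int_0^1X^i_s(X^k_1-X^k_s)\,dX^j_s$. This can fail at the next level.

**Corollary 4.2.** *Let $d\ge3$, $H>1/4$ and $d(2H+1)^2<16$. Then $\mathrm{Sig}(X)^{1213}_{0,1}$ is not almost surely equal to any measurable function of the terminal states of first layers. For three-dimensional Brownian motion, it becomes such a function once an independent Brownian channel is appended to the input.*

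### 4.2 The transposition threshold

A *finite rearrangement* of $x$ is a continuous path equal to $x\circ\pi$ on $[0,1)$, where $\pi$ permutes finitely many intervals $[s,t)$ by translations.

**Theorem 4.3.** *Let $d\ge1$ and $0<H<1$.*

*(a) If $d(2H+1)^2<16$, every Borel set of positive probability contains two distinct paths, one a transposition of the other.*

*(b) If $d(2H+1)^2>16$, some Borel set of probability one contains no such pair. If also $H>1/4$, the set can be chosen so that none of its elements is a finite rearrangement of another.*

Transpositions also preserve the range and the occupation measure. In case (a), these and the current together fail to determine the path.

### 4.3 Intuition on the threshold

At time resolution $\varepsilon$ there are $\varepsilon^{-2}$ pairs of times. Each is an approximate double point with probability about $\varepsilon^{dH}$.

At a double point $(s,t)$, rewiring flips the sign of $u\mapsto X_{s+u}-X_{t+u}$ on one side of $u=0$. This reverses the correlation between the two sides at every scale. For both paths to be typical, the double point should be an exceptional one at which this correlation vanishes. The cheapest way to make it vanish has probability $\varepsilon^{(H-1/2)^2/2}$ per coordinate. Such points should therefore exist when

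$$2>dH+\frac d2\Big(H-\frac12\Big)^2=\frac{d(2H+1)^2}{8}.\tag{4}$$

### 4.4 Proof idea

We write fBm as a superposition of tent functions driven by a white noise indexed by position and scale (App. A). The correlation across a given time then comes only from a cone above that time.

In App. B we modify the noise in a few cones so that rewiring preserves null sets. The modified law is singular with respect to $\mathbb P$. Under (4), however, its average over the positions of the cones is absolutely continuous. Cone decompositions come from multifractal processes [Bacry and Muzy, 2003], and the averaging step adapts the truncated second moment method of Berestycki [2017].

App. C proves the converse with a quadratic test. The same cost appears in both directions because it is a Bhattacharyya exponent, as in planted matching [Ding et al., 2023]. App. D deduces Theorem 4.1 and Corollary 4.2.

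## 5 Conclusions

On fractional Brownian inputs, the minimal universal depth of a diagonal chain is two or three. For $d(2H+1)^2<16$, the first layer cannot tell in which order certain arcs were traversed, and three layers are needed. Self-intersections alone do not produce undetectable transpositions, because the memory of the input can reveal how the strands were joined.

**Limitations.** We do not determine the minimal depth for $2/\sqrt d-1/2\le H<2/d$. In the interior of this range we exclude all finite rearrangements, but not rearrangements with infinitely many cuts. We conjecture that one layer is lossless there. Our results concern terminal outputs in exact arithmetic and give no width bounds. They also concern the gates of (1), which contain no clock. A time channel removes all self-intersections and makes the first layer lossless.

## Appendix A. Past and Future of Fractional Brownian Motion

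In Appendices A–C, time runs over $\mathbb R$, $H\in(0,1)$, and $a=H-1/2$. The $d$ coordinates of each Gaussian construction are independent copies, so we usually describe one. Constants $c,C>0$ may change from line to line.

### A.1 A white noise representation

Equip $\{(v,r):v\in\mathbb R,\ r>0\}$ with the measure $dv\,dr/r^2$. A *noise with covariance $\Sigma$* is a centred Gaussian family $(w(f))_{f\in L^2}$ with $\mathbb E\,w(f)w(g)=\langle f,\Sigma g\rangle$. With $\psi(u)=(1-|u|)_+$, put

$$(Tw)(t)=c_H\int r^H\Big[\psi\Big(\frac{t-v}r\Big)-\psi\Big(\frac vr\Big)\Big]\,w(dv,dr).$$

For white noise, $Tw$ has finite variance and stationary increments, and it is $H$-self-similar. It is therefore an fBm for a suitable $c_H$. We also write $\mathbb P$ for the law of the white noise.

The Cameron–Martin space $\mathcal H$ of fBm has squared norm proportional to $\int|\xi|^{2a}|\widehat{h'}(\xi)|^2d\xi$. Call a function *tame* if its derivative is locally Hölder of every order below $1/2$.

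**Lemma A.1.**

*(i) If $w$ has bounded covariance and is supported in $\{r\ge r_0\}$ for some $r_0>0$, then $Tw$ is almost surely tame.*

*(ii) A continuous, piecewise tame $h$ with $h(0)=0$ and compactly supported derivative belongs to $\mathcal H$.*

*(iii) The map $\sigma_\tau$ is bounded and invertible on $\mathcal H$.*

*Proof.* (i) The derivative is $g(t)=c_H\int r^{H-1}\psi'((t-v)/r)\,w(dv,dr)$. Its variance is at most $C\int_{r_0}^\infty r^{2H-3}dr<\infty$, and
$$\mathbb E|g(t)-g(s)|^2\le C|t-s|\int_{r_0}^\infty r^{2H-4}dr.$$
Kolmogorov's criterion for Gaussian processes applies.

(ii) The derivative lies in every Sobolev space of order below $1/2$ and has bounded Fourier transform. Since $|a|<1/2$, the norm is finite.

(iii) Translating $h'$ is an isometry. Restricting $h'$ to an interval is bounded, because the Hilbert transform is bounded on $L^2(|\xi|^{2a}d\xi)$ for $|a|<1/2$. The inverse of $\sigma_\tau$ is $\sigma_{\tau'}$. ∎

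### A.2 The spectrum across scales

For a path $f$, define $L_\pm f(z)=e^{Hz}\big(f(\pm e^{-z})-f(0)\big)$. The pair $(L_+X,L_-X)$ is stationary. We normalize spectral densities as Fourier transforms of covariances.

The next computation is of a standard kind [Nuzman and Poor, 2000], and $a^2$ is the familiar exponent of Fisher and Hartwig [1968].

**Lemma A.2.** *Each of $L_\pm X$ has spectral density $\mathsf s=G\cosh\pi\theta$, and their cross-spectral density is $\mathsf q=G\cos\pi H$, where*
$$G(\theta)=\pi^{-1}\Gamma(1+2H)\sin(\pi H)\,|\Gamma(-H+i\theta)|^2\asymp(1+|\theta|)^{-1-2H}e^{-\pi|\theta|}.$$
*The ratio $\rho=\mathsf q/\mathsf s$ satisfies*
$$-\frac1{4\pi}\int_{\mathbb R}\log(1-\rho^2)\,d\theta=\frac{a^2}2.\tag{5}$$

*Proof.* The two covariances are $\frac12e^{-H|z|}+\frac12\big(e^{H|z|}-f(z)\big)$, with $f=|2\sinh(z/2)|^{2H}$ and $f=(2\cosh(z/2))^{2H}$ respectively.

The Fourier transform of $e^{H|z|}-f$ is analytic in $H$ on $-1/2<\operatorname{Re}H<1$. For $\operatorname{Re}H<0$ it equals $-2H/(H^2+\theta^2)-\hat f$. Substituting $u=e^{-z}$ expresses $\hat f$ through Beta functions, respectively
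$$\mathrm B(-H+i\theta,1+2H)+\mathrm B(-H-i\theta,1+2H)\qquad\text{and}\qquad\mathrm B(-H+i\theta,-H-i\theta).$$
For $H>0$ the transform of $e^{-H|z|}$ cancels the rational term. The densities are thus $-\frac12$ times the continuations of these expressions. The reflection formula gives the stated forms, and Stirling's formula gives the order of $G$.

Finally, $\rho^2=\sin^2\pi a/\cosh^2\pi\theta$. The left side of (5) vanishes at $a=0$, and its derivative in $a$ is
$$\frac12\int_{\mathbb R}\frac{\sin2\pi a}{\cosh2\pi\theta+\cos2\pi a}\,d\theta=a.\qquad∎$$

### A.3 A trace inequality

Let $\Theta$ be a bounded self-adjoint Fourier multiplier whose symbol has integrable trace norm. Let $\Pi$ be restriction to an interval of length $n$. Let $\varphi$ be convex and $C^1$ on an interval containing the spectrum, with $\varphi(0)=0$. Jensen's inequality in an eigenbasis of $\Pi\Theta\Pi$ gives

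$$\operatorname{tr}\varphi(\Pi\Theta\Pi)\le\operatorname{tr}\Pi\varphi(\Theta)\Pi=\frac n{2\pi}\int\operatorname{tr}\varphi(\Theta(\theta))\,d\theta.\tag{6}$$

## Appendix B. Hiding a Transposition

### B.1 Statement and strategy

The lower bound at depth two needs two transpositions at once. Let
$$\mathcal T=\prod_{i=1}^8\Big[\frac i9-\frac1{100},\ \frac i9+\frac1{100}\Big].$$
For $\tau\in\mathcal T$, let $\sigma^1$ and $\sigma^2$ be the maps of Definition 3.2 for $(\tau_1,\dots,\tau_4)$ and $(\tau_5,\dots,\tau_8)$. They act inside $(0,1/2)$ and $(1/2,1)$ respectively. Call $(1,3),(2,4),(5,7),(6,8)$ the *pairs*, and let $\Delta_\tau(x)$ be the vector of differences $x_{\tau_i}-x_{\tau_j}$ over pairs.

**Proposition B.1.** *Suppose $d(2H+1)^2<16$. There is a law $\mathbb Q$ for $(\tau,X)$ with the following properties.*

1. *Almost surely $\Delta_\tau(X)=0$.*
2. *The laws of $X$, $\sigma^1X$, $\sigma^2X$ and $\sigma^1\sigma^2X$ are absolutely continuous with respect to $\mathbb P$.*
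3. *Given $\tau$, the path $X$ is centred Gaussian. Its Cameron–Martin space contains all smooth functions compactly supported in $(0,1)\setminus\{\tau_1,\dots,\tau_8\}$.*

We first decorrelate the two sides of a single time (B.2). We use this to build laws $R_\tau$ compatible with rewiring (B.3), and then show that their average is absolutely continuous (B.4).

### B.2 Decorrelating inside a cone

For $\lambda\ge3$ let $\Lambda=\{|v|\le\lambda r\}$. In the coordinates $y=v/r$ and $\ell=-\log r$, this is $[-\lambda,\lambda]\times\mathbb R$ with Lebesgue measure. Put $\varphi(u)=\frac12(u-\log(1+u))$.

**Lemma B.2.** *For large $\lambda$ there is a real self-adjoint operator $\Theta$ on $L^2(\Lambda)$ with $\|\Theta\|<1$ such that:*

*(i) $\Theta$ is a Fourier multiplier in $\ell$, whose symbol has rank at most two and decays exponentially;*

*(ii) if $\zeta$ is a noise on $\Lambda$ with covariance $I+\Theta$, the restrictions of $T\zeta$ to $\mathbb R_-$ and $\mathbb R_+$ are independent;*

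*(iii) $I_\lambda:=\frac1{2\pi}\int\operatorname{tr}\varphi(\Theta(\theta))\,d\theta$ tends to $a^2/2$ as $\lambda\to\infty$.*

*Proof.* We have $L_\pm Tw(z)=\int\kappa_\pm(y,z-\ell)\,w(dy,d\ell)$, where
$$\kappa_\pm(y,z)=c_He^{Hz}\big[\psi(\pm e^{-z}-y)-\psi(y)\big].$$
Let $m_\pm(y,\theta)$ be the Fourier transforms in $z$. Then $m_-(y,\theta)=m_+(-y,\theta)$, and $m_+=0$ for $y\le-1$. For $y>1$ and $\nu=1-H+i\theta$,

$$m_+(y,\theta)=c_H\int_0^\infty u^{\nu-2}\psi(u-y)\,du=c_H\frac{(y+1)^\nu-2y^\nu+(y-1)^\nu}{\nu(\nu-1)}.\tag{7}$$

Consider white noise on $\Lambda$. The cross-spectral density is still $\mathsf q$, since $m_+\overline{m_-}$ is supported in $|y|\le1$. The spectral density is $\mathsf s_\lambda=\int_{-\lambda}^\lambda|m_+|^2dy$. By the integral in (7), $|m_+|\le Cy^{-1-H}$ for $y\ge2$, so $\mathsf s_\lambda\to\mathsf s$ uniformly.

Integrate the squared modulus of the numerator in (7) over $y\in[2,3]$. The result is continuous in $\theta$. It is positive, because the numerator is a nonzero analytic function of $y>1$. It has a positive limit as $|\theta|\to\infty$, because the cross terms vanish by the Riemann–Lebesgue lemma. Hence $\mathsf s_\lambda\ge c(1+|\theta|)^{-4}$, uniformly in $\lambda\ge3$.

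It follows that $\rho_\lambda=\mathsf q/\mathsf s_\lambda$ satisfies $|\rho_\lambda|\le C(1+|\theta|)^4e^{-\pi|\theta|}$ and converges uniformly to $\rho$. In particular $\sup|\rho_\lambda|<1$ for large $\lambda$.

The vectors $\overline{m_+}\pm\overline{m_-}\in L^2[-\lambda,\lambda]$ are even and odd, hence orthogonal. Their squared norms are $2\mathsf s_\lambda(1\pm\rho_\lambda)$. Let $E_\pm(\theta)$ be the orthogonal projections onto them, and set
$$\Theta(\theta)=\rho_\lambda(\theta)\big(E_-(\theta)-E_+(\theta)\big).$$
This defines a real operator, since $m_\pm(y,-\theta)=\overline{m_\pm(y,\theta)}$.

Under covariance $I+\Theta$, the processes $(L_+\pm L_-)T\zeta$ are uncorrelated and have the same spectral density $2\mathsf s_\lambda(1-\rho_\lambda^2)$. So $L_+T\zeta$ and $L_-T\zeta$ are uncorrelated, which gives (ii). Finally, $I_\lambda=-\frac1{4\pi}\int\log(1-\rho_\lambda^2)\,d\theta$, and (iii) follows from (5) by dominated convergence. ∎

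By (4) we can fix $\lambda$ and $\gamma$ with

$$d(H+I_\lambda)/2<\gamma<1.\tag{8}$$

### B.3 The modified laws

Let $r_0=1/(100(\lambda+1))$. For $n\in\mathbb N\cup\{\infty\}$, define
$$\Lambda_t(n)=\{|v-t|\le\lambda r,\ r_0e^{-n}<r\le r_0\}.$$
The eight truncated cones $\Lambda_{\tau_i}(\infty)$ are disjoint.

Define a noise law $P_\tau$ as follows. Independently for each pair $(i,j)$, take independent noises $\eta,\zeta$ on $\Lambda$ with covariances $I$ and $I+\Theta$. After translation and truncation, place
$$\frac{\eta+\zeta}{\sqrt2}\ \text{ on }\Lambda_{\tau_i}(\infty),\qquad\frac{\eta-\zeta}{\sqrt2}\ \text{ on }\Lambda_{\tau_j}(\infty).$$
Use independent white noise elsewhere. The covariance of $P_\tau$ lies between $cI$ and $2I$. Let $R_\tau$ be the Gaussian conditional law of $P_\tau$ given $\Delta_\tau(Tw)=0$.

**Lemma B.3.** *Let $\sigma\in\{\sigma^1,\sigma^2\}$, and suppose the new cut times $\tau'$ given by (3) lie in $\mathcal T$. Then the law of $\sigma Tw$ under $R_\tau$ is equivalent to the law of $Tw$ under $R_{\tau'}$.*

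*Proof.* We treat $\sigma^1$. We first construct jointly Gaussian $w\sim P_\tau$ and $w'\sim P_{\tau'}$ with $\sigma Tw-Tw'\in\mathcal H$.

Set $w'=w$ on $\{r>r_0\}$ and on the last four cones. Below $r_0$, a point between two consecutive cones indexes a tent supported between the corresponding cut times. Translate that noise together with its time interval. Leave the noise before the first cone and after the last unchanged.

For the pair $(1,3)$, Lemma B.2(ii) shows that $-\operatorname{sgn}\cdot T\zeta$ has the law of $T\zeta$. Sample $\zeta'$ from the conditional law of the cone noise given that its image under $T$ equals $-\operatorname{sgn}\cdot T\zeta$. Then $\zeta'$ has the law of $\zeta$, the two are jointly Gaussian, and
$$T(\eta\pm\zeta')=\begin{cases}T(\eta\pm\zeta)&\text{on }\mathbb R_-,\\ T(\eta\mp\zeta)&\text{on }\mathbb R_+.\end{cases}$$
Use $(\eta,\zeta')$ at $(\tau_1',\tau_3')$. This keeps the incoming sides and exchanges the outgoing sides, as $\sigma$ does. At the pair $(2,4)$, the map $\sigma$ exchanges the incoming sides, so we use the same construction with $-\zeta'$.

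Now consider the derivative of $\sigma Tw-Tw'$.

- The noise below $r_0$ outside the first four cones contributes nothing.
- The noise above $r_0$ contributes the derivative of a piecewise tame function, and only on $[\tau_1,\tau_4]$.
- Each truncated cone contributes only within $1/100$ of a cut time. There it differs from the full cone by a tame function, and the full cones cancel by construction.

By Lemma A.1, $\sigma Tw-Tw'\in\mathcal H$ almost surely.

Let $Y=Tw-\mathbb E[Tw\mid\Delta_\tau(Tw)]$, and define $Y'$ likewise from $w'$ and $\tau'$. These paths have the laws induced by $R_\tau$ and $R_{\tau'}$, and the subtracted terms lie in $\mathcal H$. Also, $\Delta_{\tau'}\circ\sigma$ is $\Delta_\tau$ with two entries exchanged.

By the covariance bounds and Lemma A.1(iii), both $\sigma Y$ and $Y'$ have Cameron–Martin space $\mathcal H\cap\ker\Delta_{\tau'}$, with equivalent norms. Their difference is a Gaussian element of that space, so it has trace-class covariance there. The covariances of $\sigma Y$ and $Y'$ therefore differ by a Hilbert–Schmidt operator on that space. The Feldman–Hájek theorem gives equivalence. ∎

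### B.4 Averaging over the cut times

For $\mathbf n\in\mathbb N^8$ write $|\mathbf n|=\sum_in_i$ and
$$\mathcal B^\tau_{\mathbf n}=\{r>r_0\}\cup\bigcup_i\Lambda_{\tau_i}(n_i).$$
Let $M^\tau_{\mathbf n}$ be the density of $R_\tau$ with respect to $\mathbb P$, for the noise restricted to $\mathcal B^\tau_{\mathbf n}$.

**Lemma B.4.** *These densities exist, and $\sup_{\mathbf n}e^{-\gamma|\mathbf n|}M^\tau_{\mathbf n}<\infty$ holds $R_\tau$-almost surely.*

*Proof.* The covariance of $P_\tau$ on $\mathcal B^\tau_{\mathbf n}$ is the identity plus a trace-class operator. Its eigenvalues $\mu_j$ satisfy $|\mu_j|\le\|\Theta\|<1$ and, by (6), $\sum\mu_j^2\le C|\mathbf n|$. So this restriction of $P_\tau$ has a density $N_{\mathbf n}$, and Bayes' formula gives

$$M^\tau_{\mathbf n}=N_{\mathbf n}\,\frac{p_{\mathbf n}(0)}{p(0)}.\tag{9}$$

Here $p$ is the density of $\Delta_\tau(Tw)$ under $P_\tau$, and $p_{\mathbf n}$ is its conditional density given the noise on $\mathcal B^\tau_{\mathbf n}$.

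*Cost of the double points.* The covariance is at least $cI$, so the conditional variance of $w(f)$ is at least $c\|f1_{(\mathcal B^\tau_{\mathbf n})^c}\|^2$. Outside $\mathcal B^\tau_{\mathbf n}$, the kernels of the four differences have disjoint supports. The kernel for $(i,j)$ has squared norm
$$c\,(e^{-2Hn_i}+e^{-2Hn_j})\ge c\,e^{-H(n_i+n_j)}$$
there. Hence $p_{\mathbf n}(0)/p(0)\le Ce^{dH|\mathbf n|/2}$.

*Cost of decorrelation.* For one pair and one coordinate, let $D(k,l)$ be the relative entropy of $P_\tau$ with respect to $\mathbb P$ on $\Lambda_{\tau_i}(k)\cup\Lambda_{\tau_j}(l)$. By (6), $D(n,n)\le nI_\lambda$.

Since white noise is a product measure, for $k\le l$ the quantity
$$D(l,l)+D(k,k)-D(k,l)-D(l,k)$$
is the mutual information between the two cones from depth $k$ to depth $l$, conditional on both down to depth $k$. It is therefore nonnegative. As $D$ is symmetric, $D(k,l)\le(k+l)I_\lambda/2$. Summing over pairs and coordinates gives $\sum_j\varphi(\mu_j)\le dI_\lambda|\mathbf n|/2$.

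*Fluctuations.* We have
$$\log N_{\mathbf n}=\sum_j\varphi(\mu_j)+\frac12\sum_j\mu_j(g_j^2-1),$$
where the $g_j$ are independent standard Gaussians under $P_\tau$. Under $R_\tau$, their covariance is reduced by a positive contraction of rank at most $4d$. The last sum then has bounded mean and variance at most $C|\mathbf n|$.

By Gaussian hypercontractivity, for each $\delta>0$ this sum exceeds $\delta|\mathbf n|$ with probability $O(|\mathbf n|^{-9})$. That bound is summable over $\mathbb N^8$. The Borel–Cantelli lemma, (8) and (9) finish the proof. ∎

**Lemma B.5.** *The measure $\int_{\mathcal T}R_\tau\,d\tau$ is absolutely continuous with respect to $\mathbb P$.*

*Proof.* Write $\bar n=(n,\dots,n)$, and let $\mathcal F_n$ be generated by the noise on $\{r>r_0e^{-n}\}$. Under $R_\tau$, the noise outside $\bigcup_{\mathbf n}\mathcal B^\tau_{\mathbf n}$ is white and independent of the rest. So $M^\tau_{\bar n}$ is also the density of $R_\tau$ on $\mathcal F_n$.

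Fix $b>0$. Let $G^\tau_n$ be the event that $M^\tau_{\mathbf k}\le be^{\gamma|\mathbf k|}$ for all $\mathbf k\le\bar n$, and put
$$f_n=\int_{\mathcal T}M^\tau_{\bar n}1_{G^\tau_n}\,d\tau.$$

Given $\tau,\tilde\tau\in\mathcal T$, let $k_i$ be the least integer $k\ge0$ with $2\lambda r_0e^{-k}\le|\tau_i-\tilde\tau_i|$, capped at $n$. Up to a null set, $\mathcal B^\tau_{\bar n}\setminus\mathcal B^\tau_{\mathbf k}$ is disjoint from $\mathcal B^{\tilde\tau}_{\bar n}$. Keep only the constraint at $\mathbf k$ and integrate out the white noise on that region. This gives
$$\mathbb E\big[M^\tau_{\bar n}1_{G^\tau_n}M^{\tilde\tau}_{\bar n}\big]\le\mathbb E\big[M^\tau_{\mathbf k}1_{\{M^\tau_{\mathbf k}\le be^{\gamma|\mathbf k|}\}}M^{\tilde\tau}_{\bar n}\big]\le be^{\gamma|\mathbf k|}\le Cb\prod_i|\tau_i-\tilde\tau_i|^{-\gamma}.$$
Since $\gamma<1$, we obtain $\sup_n\mathbb Ef_n^2\le Cb$.

Let $G^\tau=\bigcap_nG^\tau_n$. For $E\in\mathcal F_n$, the Cauchy–Schwarz inequality gives
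$$\int_{\mathcal T}R_\tau(E\cap G^\tau)\,d\tau\le\mathbb E[f_n1_E]\le\big(Cb\,\mathbb P(E)\big)^{1/2}.$$
The inequality between the outer terms extends to all events by the monotone class theorem. Take $\mathbb P(E)=0$ and let $b\to\infty$. Lemma B.4 then gives $\int_{\mathcal T} R_\tau(E)\,d\tau=0$. ∎

*Proof of Proposition B.1.* The two maps (3) on cut times are commuting linear involutions that fix the centre of $\mathcal T$. Choose a neighbourhood of the centre that is invariant under both and contained in $\mathcal T$. Draw $\tau$ uniformly from it, draw $w\sim R_\tau$, and set $X=Tw$.

Properties 1 and 3 hold by construction. If $E$ is a $\mathbb P$-null set of paths, Lemma B.5 gives $R_\tau(Tw\in E)=0$ for almost every $\tau$. Lemma B.3 transfers this to the other three paths, which proves property 2. ∎

### B.5 Proof of Theorem 4.3(a)

Put $t_1=1/6\in(\tau_1,\tau_2)$ and $t_2=11/18\in(\tau_5,\tau_6)$. The linear functional $x\mapsto(\sigma^ix-x)^1_{t_i}$ is nonzero on a narrow bump at $t_i$. By property 3,

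$$(\sigma^iX)^1_{t_i}\ne X^1_{t_i}\qquad\mathbb Q\text{-almost surely},\quad i=1,2.\tag{10}$$

Write $X'=\sigma^1X$ and $(\mathcal S_nx)_t=2^{-nH}x_{2^nt}$. Then $\mathcal S_nX'$ is a transposition of $\mathcal S_nX$ and is distinct from it. Moreover $\|\mathcal S_nX'-\mathcal S_nX\|_\infty\to0$.

Scaling is mixing under $\mathbb P$, because the covariances in Lemma A.2 tend to zero. Both $X$ and $X'$ have densities with respect to $\mathbb P$. Hence, for bounded measurable $g$, both $\mathbb E_{\mathbb Q}\,g(\mathcal S_nX)$ and $\mathbb E_{\mathbb Q}\,g(\mathcal S_nX')$ tend to $\mathbb E_{\mathbb P}\,g$.

Let $E$ be a Borel set of paths on $[0,1]$ with $\mathbb P(E)>0$. For every bounded Lipschitz $g$, the triangle inequality now gives
$$\limsup_n\mathbb E_{\mathbb Q}\big|1_E(\mathcal S_nX)-1_E(\mathcal S_nX')\big|\le2\|1_E-g\|_{L^1(\mathbb P)}.$$
The right side can be made arbitrarily small. So the probability that both paths lie in $E$ tends to $\mathbb P(E)>0$. ∎

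## Appendix C. Detecting a Transposition

Assume $d(2H+1)^2>16$. By the identity in (4), we can fix $\delta>0$ with

$$2+4\delta<dH+da^2/2.\tag{11}$$

Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma\cos\pi H\ge0$. For a real, even $k\in C_c(\mathbb R)$, define
$$\Phi_n(f)=\varsigma\int_{\sqrt n}^n(k*L_+f)(z)\cdot(k*L_-f)(z)\,dz.$$
For large $n$, this depends only on $f$ in any prescribed neighbourhood of $0$. If $f(0)=0$, it changes sign when $f$ is negated on one side of $0$.

**Lemma C.1.** *One can choose $k$ so that $\mathbb Ee^{-\Phi_n(X)}\le Ce^{-(da^2/2-\delta)n}$.*

*Proof.* The stationary processes $V_\pm=k*(L_+X\pm\varsigma L_-X)/\sqrt2$ are independent. Their coordinates have spectral densities $f_\pm=\hat k^2\mathsf s\,(1\pm|\rho|)$, and
$$\Phi_n(X)=\frac12\int_{\sqrt n}^n\big(|V_+|^2-|V_-|^2\big)\,dz.$$
Suppose $\sup f_-<1$. The Gaussian determinant formula and (6), applied with $u\mapsto-\log(1\pm u)$, give
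$$\log\mathbb Ee^{-\Phi_n(X)}\le-\frac{d(n-\sqrt n)}{4\pi}\int\log\big[(1+f_+)(1-f_-)\big]\,d\theta.$$
The choice $\hat k^2=|\rho|/(\mathsf s(1-\rho^2))$ gives $f_-\le1/2$ and $(1+f_+)(1-f_-)=(1-\rho^2)^{-1}$. By (5), the rate is then $da^2/2$.

This $\hat k$ is even, continuous and vanishes at infinity. It is therefore a uniform limit of transforms of real even functions in $C_c(\mathbb R)$. Since $\mathsf s$ is bounded and integrable, the rates converge. ∎

Put $D^{s,t}x(u)=(x_{s+u}-x_{t+u})/\sqrt2$.

**Lemma C.2.** *Almost surely, for all $0<s<t<1$ with $X_s=X_t$, we have $\Phi_n(D^{s,t}X)>0$ for all large $n$.*

*Proof.* Choose $\epsilon>0$ with $\epsilon<1-H$ and $(1+\delta)(H-\epsilon)>H+\epsilon$.

*Stability of the test.* Suppose $f,g$ have $(H-\epsilon)$-Hölder norm at most $Cn$ on $[-1,1]$. Then $|L_\pm f(z)|$ and $|L_\pm g(z)|$ are at most $Cne^{\epsilon z}$ for $z\ge0$. In each of the following cases, $|\Phi_n(f)-\Phi_n(g)|\le1$ for large $n$.

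- The Lipschitz constant of $f-g$ is at most $Cn$. The difference is then $O(n^2e^{-(1-H-\epsilon)\sqrt n})$.
- We have $\|f-g\|_\infty\le Cne^{-(1+\delta)(H-\epsilon)n}$. The difference is then $O(n^3e^{(H+\epsilon)n-(1+\delta)(H-\epsilon)n})$.

*One pair of times.* Fix any $r_0>0$, and split $X=X^<+X^>$ according to the noise below and above $r_0$. On $[-1,2]$, consider the $(H-\epsilon)$-Hölder norms of $X$ and $X^<$ and the Lipschitz constant of $X^>$. By Lemma A.1(i) and Fernique's theorem, they exceed $n$ with probability at most $Ce^{-cn^2}$. Stability and Lemma C.1 give
$$\mathbb P(\Phi_n(X^<)\le2)\le\mathbb P(\Phi_n(X)\le3)+Ce^{-cn^2}\le Ce^{-(da^2/2-\delta)n}.$$

Let $4r_0<t-s\le1$. For $|u|\le r_0$, the increments of $X^<$ from $s$ and from $t$ use disjoint noise. So $\Phi_n(D^{s,t}X^<)$ has the law of $\Phi_n(X^<)$ for large $n$. The vector $X^>_s-X^>_t$ is independent of $X^<$ and has a uniformly bounded density. Hence

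$$\mathbb P\big(|X_s-X_t|\le e^{-Hn},\ \Phi_n(D^{s,t}X^<)\le2\big)\le Ce^{-(dH+da^2/2-\delta)n}.\tag{12}$$

*All pairs.* Sum (12) over a grid of mesh $e^{-(1+\delta)n}$. By (11), the result is summable in $n$. So almost surely, for large $n$, the event in (12) occurs at no grid pair with $t-s>4r_0$.

Now suppose that $X_s=X_t$, $t-s>5r_0$ and $\Phi_n(D^{s,t}X)\le0$, with $n$ large. By Hölder continuity and the two stability estimates, the event in (12) occurs at a nearest grid pair. This is a contradiction. Finally, let $r_0\to0$ along a sequence. ∎

*Proof of Theorem 4.3(b).* Let $\Omega$ be a Borel set of probability one on which Lemma C.2 holds. If $x'$ is a transposition of $x$, then near $0$
$$D^{\tau_1',\tau_3'}x'=-\operatorname{sgn}\cdot D^{\tau_1,\tau_3}x.$$
The two test statistics are opposite for large $n$, so $x$ and $x'$ cannot both lie in $\Omega$.

If $H>1/4$, then $dH>16H/(2H+1)^2\ge16/9$. An fBm almost surely has no $m$-fold points when $(m-1)dH\ge m$ [Talagrand, 1998; Dalang et al., 2021], and points are polar when $dH>1$. So we may assume that paths in $\Omega$ have no triple points and visit each of their two endpoints only once.

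Suppose that $x$ and $x'=x\circ\pi$ lie in $\Omega$, with $\pi\ne\mathrm{id}$. Since $x'_0=0$, we have $\pi(0)=0$. Let $[0,s)$ be the maximal interval on which $\pi$ is the identity, and put $t=\pi(s)>s$. Continuity of $x'$ gives $x_s=x_t$.

Let $t'>s$ be the time at which $\pi(t'-)=t$. Then $x'_{t'}=x'_s$, so $t'<1$. There are no triple points and $t=\pi(s)$ is already used, so $\pi(t')=s$. Thus $D^{s,t'}x'=-\operatorname{sgn}\cdot D^{s,t}x$ near $0$, which is the same contradiction. ∎

## Appendix D. Depth of Diagonal Chains

From now on $d\ge2$ and $H>1/4$.

### D.1 Upper bounds

Let $Y^{(1)}=X$. Let $Y^{(2)}$ be the $\mathbb R^{\mathbb N}$-valued path consisting of $X$ and all first-layer coordinates (2) with rational parameters.

**Lemma D.1.** *For $K\in\{1,2\}$, if $t\mapsto Y^{(K)}_t$ is almost surely injective, then depth $K$ is lossless.*

*Proof.* *Recovering the curve.* Suppose $x,\tilde x\in\Omega_0$ have the same terminal states at depth $K$, and that their paths $Y,\tilde Y$ are injective.

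By (2), $Y_1=\tilde Y_1$, and the integrals $\int e^{-\alpha\cdot Y}dx$ and $\int e^{-\alpha\cdot\tilde Y}d\tilde x$ agree for finitely supported $\alpha$. Differentiation in $\alpha$ and polynomial approximation in $C^4$ extend this to smooth integrands depending on finitely many coordinates. Each coordinate of $Y$ solves an equation $dy=(y\alpha+b)\cdot dx$. So $Y$ and $\tilde Y$ give the same integral to every smooth one-form in finitely many coordinates.

Suppose $Y_t\notin\tilde Y[0,1]$ for some $t\in(0,1)$. Choose $s<t<u$ with $Y[s,u]$ disjoint from $\tilde Y[0,1]$. The sets $Y[0,s]$ and $Y[u,1]$ are also disjoint. By compactness, both statements persist in some finite-dimensional projection. There, choose smooth functions $f$ and $\chi$ such that:

- $f=0$ near $Y[0,s]$ and $f=1$ near $Y[u,1]$;
- $\chi=1$ near $Y[s,u]$ and $\chi=0$ near $\tilde Y[0,1]$.

The form $\chi\,df$ has integral $1$ along $Y$ and $0$ along $\tilde Y$, a contradiction. By symmetry and closedness, the two ranges coincide. The paths are injective and start at the same point, so $\tilde x$ is an increasing reparametrization of $x$.

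*Recovering the clock.* Let $N_\varepsilon(x;I)$ be the largest number of non-overlapping subintervals of $I$ on which the increment of $x$ has norm at least $\varepsilon$. Over adjacent intervals, $N_\varepsilon$ is superadditive and $N_\varepsilon+1$ is subadditive. Also,
$$0<\mathbb EN_1(X;[0,1])\le\mathbb E\|X\|_{\beta\text{-Höl}}^{1/\beta}<\infty.$$
The increments of fBm are ergodic, so Kingman's theorem gives $N_1(X;[0,t])/t\to c\in(0,\infty)$ as $t\to\infty$. By scaling, $\varepsilon^{1/H}N_\varepsilon(X;[0,t])\to ct$ in probability as $\varepsilon\to0$.

Along a deterministic subsequence this holds almost surely for all rational $t$, and then for all $t$ by monotonicity. The counts are invariant under reparametrization. Two paths with this property that are reparametrizations of each other are therefore equal. ∎

**Lemma D.2.** *The path $Y^{(2)}$ is almost surely injective.*

*Proof.* Put $V_t(x)=\big(\int_0^t(x^1)^j\,dx^2\big)_{j=1}^8$. If $Y^{(2)}_s=Y^{(2)}_t$, then (2) gives $\int_s^te^{-\alpha\cdot x}dx=0$ for all $\alpha$, and hence $V_s=V_t$. Fix a rational interval $I$. It suffices to show that almost surely $V_s\ne V_t$ whenever $[s,t]\supset I$.

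Take a countable family of smooth functions vanishing at $0$, whose derivatives are supported in $I$ and dense in $L^2(I)$. Almost surely $x^1$ is nonconstant on $I$, so its powers are linearly independent there. Some tuple $h_1,\dots,h_8$ from the family then makes the matrix $M_{jk}=\int(x^1)^jdh_k$ invertible.

Fix a tuple. Adding $\sum c_kh_k$ to $x^2$ leaves $M$ unchanged, and it adds $Mc$ to $V_t-V_s$ for every $[s,t]\supset I$. Since $V$ is $\beta$-Hölder, the set of all differences $V_t-V_s$ has dimension at most $2/\beta<8$. So when $M$ is invertible, only a Lebesgue-null set of $c\in\mathbb R^8$ produces a zero.

By Fubini's theorem and the Cameron–Martin theorem, the event that $M$ is invertible and a zero exists is null. A union over the countably many tuples finishes the proof. ∎

**Lemma D.3.** *If depth $K$ is lossless, then depth $K+1$ is universal.*

*Proof.* Terminal states depend continuously on the parameters. So the terminal coordinates $U_1,U_2,\dots$ of rational chains of depth $K$ separate paths on a Borel set of probability one. By the Lusin–Souslin theorem, they generate $\sigma(X)$ up to null sets.

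Every $F(X)$ is therefore a limit in probability of continuous functions of finitely many $U_j$. By the Stone–Weierstrass theorem, it is a limit in probability of linear combinations of exponentials $e^{\alpha\cdot U}$. These are outputs of one further layer, with $b=0$ in (2). ∎

The three lemmas give the positive statements in Theorem 4.1(a). For $dH\ge2$, the path $X$ is almost surely injective [Talagrand, 1998], which gives Theorem 4.1(b).

### D.2 Lower bounds

Suppose four coupled random paths each have a law absolutely continuous with respect to $\mathbb P$. Then the almost sure identity

$$F(X^{00})-F(X^{10})-F(X^{01})+F(X^{11})=0\tag{13}$$

is preserved when $F$ converges in $\mathbb P$-probability. We test it on $F_*(x)=x^1_{t_1}x^1_{t_2}$, with $t_1,t_2$ as in (10).

*Depth 1 is not universal.* Let $h_1,h_2$ be smooth bumps in the first coordinate at $t_1,t_2$, supported in $(0,1/2)$ and $(1/2,1)$. Take $X^{ij}=X+ih_1+jh_2$. The four paths have the same endpoint. Split the integral in (2) at $1/2$. Its first part does not depend on $j$, and its second part does not depend on $i$. So every output satisfies (13), while $F_*$ does not. This completes Theorem 4.1(a).

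*Proof of Theorem 4.1(c).* Take $X^{ij}=(\sigma^1)^i(\sigma^2)^jX$ under $\mathbb Q$. By Proposition B.1, all four paths lie in $\Omega_0$ almost surely.

A first layer has the same state once a transposition has ended. Hence the gate $\omega^2_t$ does not depend on $j$ for $t\le1/2$, does not depend on $i$ for $t\ge1/2$, and depends on neither at $t=1$. Splitting (2) at $1/2$ shows that every output at depth two satisfies (13). For $F_*$, the left side of (13) is
$$(\sigma^1X-X)^1_{t_1}\,(\sigma^2X-X)^1_{t_2},$$
which is nonzero by (10). So depth 2 is not universal.

Let $J:\Omega_0\to\mathbb R^{\mathbb N}$ collect the terminal states of rational first layers. These determine the terminal states of all first layers. By Theorem 4.3(a), $J$ is injective on no Borel set of positive probability. In particular, depth 1 is not lossless.

Suppose the conditional law of $X$ given $J$ had atoms with positive probability. Then $J$ would be countable-to-one on a Borel set of positive probability. By the Lusin–Novikov theorem, it would be injective on a Borel subset of positive probability, a contradiction. ∎

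*Proof of Corollary 4.2.* Work under $\mathbb Q$. Let $S_0,\dots,S_4$ be the signatures of the five pieces of $X|_{[0,1]}$ cut at $\tau_1,\dots,\tau_4$. The elements $u=S_1S_2$ and $v=S_3S_2$ are signatures of loops, so their first levels vanish. Chen's identity gives
$$\mathrm{Sig}(X)-\mathrm{Sig}(\sigma^1X)=S_0(uv-vu)S_2^{-1}S_4.$$
The $1213$ coordinate of this difference is $u^{12}v^{13}-v^{12}u^{13}$.

Let $h$ be a smooth path that traces a loop of unit signed area in the $(1,2)$-plane inside $(\tau_1,\tau_2)$, traces one in the $(1,3)$-plane inside $(\tau_3,\tau_4)$, and vanishes elsewhere. Replacing $X$ by $X+ch$ turns the coordinate above into a monic quartic in $c$. By property 3 of Proposition B.1, the Cameron–Martin theorem and Fubini's theorem, the coordinate is almost surely nonzero.

On the other hand, $J(X)=J(\sigma^1X)$, and both paths have absolutely continuous laws. So $\mathrm{Sig}^{1213}$ is not $\mathbb P$-almost surely a function of $J$. The last assertion is Theorem 4.1(b) with $d=4$ and $H=1/2$. ∎
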